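# Short Proofs for Sub-Optimality Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-optimality approximation repairs a known solution after one variable is forced to a new value. Bent, Katriel, and Van Hentenryck showed that one swap repairs an optimal metric $k$-median solution within a factor 5 when a facility must close, and within a factor 3 when a facility must open. This paper derives both cases from one known inequality, whose proof takes one line. The factor for closing drops to 3, and to $2\alpha+1$ when the given solution is an $\alpha$-approximation. With customers $S$ and facilities $F$, each repair takes $O(|S|)$ time after a single $O(|S||F|)$ set-up. The paper also gives short proofs of the companion theorems on the metric TSP and on repairing optimal packet schedules.

## 1 Introduction

A solution in use often has to absorb a decision imposed from outside: a server fails, a packet must leave now, or a customer must be visited next. There may be no time to optimize again, and one would like a small change to the current solution to be provably good.

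Bent, Katriel, and Van Hentenryck [1] formalized this task as the sub-optimality approximation problem. Their most substantial result, which we treat as the main theorem, concerns metric $k$-medians [1, Theorems 3 and 4]. Its proof has three separate parts. To close a facility, it draws a circle enclosing half of that facility's customers, distinguishes two positions for the replacement, and bounds the inner and outer customers separately in each. To open a facility, it adapts a projection inequality of Chrobak, Kenyon, and Young [3]. For the running time, it invokes the data structures of [7]. We know of no later proof of the theorem as a whole.

The present paper simplifies [1] in three ways. First, it eliminates the circle argument: the inequality already needed for opening also handles closing, if one projects the current solution instead of the unknown optimum. This improves the factor from $3\alpha+2$ to $2\alpha+1$, the best factor independent of $k$ that one swap can guarantee. Second, it replaces the external data structures by plain arrays and reduces the time per repair, after set-up, from $O(|S|\log|F|)$ to $O(|S|)$. Third, it shortens the proofs of the other two theorems of [1]. All the arguments are given in full, and earlier sources are credited where their ideas are used.

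Section 2 fixes the terminology. Sections 3, 4, and 5 treat the TSP, packet scheduling, and $k$-medians. They are independent, so a reader interested only in the main theorem may go directly to Section 5. Section 6 discusses the limits of the $k$-median result.

## 2 Sub-Optimality Approximations and Amortization

Let $\mathcal O$ be a minimization problem with a nonnegative objective $f$, and let $\mathcal O[x\leftarrow d]$ be the same problem with the extra constraint $x=d$. The next two definitions follow [1].

**Definition 1.** *A sub-optimality $(\alpha,\beta)$-approximation algorithm, where $1\le\alpha\le\beta$, is given $\mathcal O$, an $\alpha$-approximate solution $\sigma$, and a variable $x$. It returns a $\beta$-approximate solution of each feasible problem $\mathcal O[x\leftarrow d]$.*

The case $\alpha=1$ is that of an optimal $\sigma$. In a maximization problem, a $\beta$-approximate solution is one whose value is at least $1/\beta$ times the optimum.

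**Definition 2.** *Such an algorithm is amortized with respect to a solver with time bound $O(g)$ if it handles all values of one variable in time $O(g)$. It is strongly amortized if it handles all values of all variables in that time.*

Cost look-ups and arithmetic operations take constant time, and a solution may be reported by its differences from $\sigma$. Every solution $\tau$ of $\mathcal O[x\leftarrow d]$ is also a solution of $\mathcal O$, so

$$f(\sigma)\le\alpha f(\tau). \tag{1}$$

In particular, $\sigma$ itself settles the value $d=\sigma(x)$, and only the other values need attention.

## 3 The Traveling Salesman Problem

**The Sub-Optimality Approximation Problem.** The arc costs $c_{i,j}$ are metric, and $C(\sigma)$ is the length of a tour $\sigma$. Given distinct vertices $i$ and $j$, the goal is to approximate a shortest tour $\sigma_{ij}$ in which $j$ immediately follows $i$.

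**The Sub-Optimality Approximation Algorithm.** As in [1], take $j$ out of $\sigma$ and put it back just after $i$. The analysis uses the standard estimate for insertion heuristics [9] and improves the factor $3\alpha$ of [1].

**Theorem 1. [Metric TSP]** *Relocation is a sub-optimality $(\alpha,\alpha+1)$-approximation for the metric TSP. It is strongly amortized with respect to any solver that reads all arc costs.*

*Proof.* Taking $j$ out does not lengthen the tour. Inserting it between $i$ and the successor $h$ of $i$ adds

$$c_{i,j}+c_{j,h}-c_{i,h}\;\le\; c_{i,j}+c_{j,i}\;\le\; C(\sigma_{ij}),$$

because any tour travels from $i$ to $j$ and back. By (1), the new tour has length at most $(\alpha+1)\,C(\sigma_{ij})$. With $\sigma$ stored as a doubly linked list, each pair $(i,j)$ takes constant time. $\square$

## 4 Packet Scheduling

**The Optimization Problem.** Each request $r\in R$ has a weight $w(r)\ge0$ and an interval of admissible slots in a horizon $H$. A schedule serves at most one request per slot, and serves each request at most once, in an admissible slot. The goal is to maximize the total weight $W$ of the requests served. Idle slots, which [1] normalizes away, are kept explicit here.

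**The Sub-Optimality Approximation Problem.** We are given an optimal schedule $\sigma^*$ and a request $r$ admissible at slot $t$. The goal is to approximate a best schedule $\sigma_r$ that serves $r$ at $t$.

**The Sub-Optimality Approximation Algorithm.** Form $\tau$ from $\sigma^*$ by vacating the slot of $r$, if it has one, and writing $r$ in slot $t$. If this displaces no request, then $\tau$ is optimal. Otherwise, let $x$ be the displaced request. If $x$ has an admissible slot $u\ne t$, form $\tau'$ from $\tau$ by overwriting slot $u$ with $x$, and return the heavier of $\tau$ and $\tau'$. If it has none, return $\tau$.

Choosing the better of two schedules, as in the textbook knapsack approximation, removes most of the cases in [1]. The exchange in the last case below comes from the original proof.

**Theorem 2. [Packet Scheduling]** *Given an optimal schedule, the algorithm is a sub-optimality $(1,2)$-approximation. It is strongly amortized with respect to the $O(|R||H|)$ solver of [2].*

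*Proof.* Suppose that $x$ is displaced. No other request is lost in $\tau$, so

$$W(\sigma^*)\le W(\tau)+w(x). \tag{2}$$

If $\tau'$ exists, it serves $x$. Hence $W(\sigma_r)\le W(\sigma^*)\le W(\tau)+W(\tau')$, and the heavier schedule has weight at least $W(\sigma_r)/2$.

Otherwise $x$ is admissible only at $t$, so it is absent from $\sigma_r$ and can replace $r$ there. Optimality of $\sigma^*$ gives $W(\sigma_r)-w(r)+w(x)\le W(\sigma^*)$. With (2), this yields $W(\sigma_r)\le W(\tau)+w(r)\le2W(\tau)$.

Recording $W(\sigma^*)$ and the slot of each request takes $O(|R|+|H|)$ time. Each pair $(r,t)$ then takes constant time, since it suffices to try $u=t\pm1$. $\square$

## 5 The $k$-Median Problem

**The Optimization Problem.** A set $F$ of facilities and a nonempty set $S$ of customers lie in a metric space with distances $c_{a,b}$. A nonempty set $P\subseteq F$ has cost

$$W(P)=\sum_{s\in S}\min_{p\in P}c_{s,p},$$

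and enlarging a set never increases its cost. A solution is a set of exactly $k$ facilities, said to be open, and the goal is to find a cheapest one. We assume $1\le k<|F|$, since there is only one solution when $k=|F|$. We write $P+x$ and $P-x$ for adding and removing an element.

**The Sub-Optimality Approximation Problem.** Each facility is a variable with the values *open* and *closed*. Given a solution $A$ and a facility $x$, the goal is to approximate a cheapest solution in which the status of $x$ is reversed.

**The Sub-Optimality Approximation Algorithm.** The algorithm makes one swap.

- *To close $x\in A$:* let $y$ be a facility of $F-x$ nearest to $x$. If $y$ is already open, let $y$ be any facility outside $A$ instead. Return $A-x+y$.
- *To open $x\notin A$:* return the cheapest of the sets $A+x-y$ with $y\in A$.

Both rules are analyzed with the following inequality. It is due to Chrobak, Kenyon, and Young [3, Lemma 2.1], and we take its name from Gupta and Tangwongsan [5].

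**Lemma 1. [Projection]** *Let $P,Q\subseteq F$ be nonempty. Let $\pi$ send each $p\in P$ to a nearest facility of $Q$, with $\pi(p)=p$ when $p\in Q$. Then*

$$W(\pi(P))\le2W(P)+W(Q).$$

*Proof.* If $p$ and $q$ are nearest to a customer $s$ in $P$ and $Q$ respectively, then

$$c_{s,\pi(p)}\;\le\; c_{s,p}+c_{p,\pi(p)}\;\le\; c_{s,p}+c_{p,q}\;\le\;2c_{s,p}+c_{s,q}.$$

Sum over $s$. $\square$

**Proposition 1. [Closing]** *Let $\tilde B$ be the result of closing $x\in A$. Every solution $B$ with $x\notin B$ satisfies $W(\tilde B)\le2W(A)+W(B)$.*

*Proof.* Project $A$ onto $F-x$, breaking ties as the algorithm does. Only $x$ moves, so $\pi(A)\subseteq\tilde B$. Hence $W(\tilde B)\le2W(A)+W(F-x)\le2W(A)+W(B)$. $\square$

**Proposition 2. [Opening]** *Let $\tilde B$ be the result of opening $x\notin A$. Every solution $B$ with $x\in B$ satisfies $W(\tilde B)\le2W(B)+W(A)$.*

*Proof.* Project $B$ onto $A+x$. The image contains $x$ and has at most $k$ elements, so it lies in $A+x-y$ for some $y\in A$. Hence $W(\tilde B)\le2W(B)+W(A+x)\le2W(B)+W(A)$. $\square$

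Proposition 2 is a condensed form of the opening argument in [1], where it is credited to Kenyon and Young. The simplification lies in Proposition 1, which analyzes the same replacement facility as [1] without partitioning the customers. Estimates of this form are known in other settings. They occur in the rounding step of Jain and Vazirani [6], and the closest use we know is by Fan [4, Section 2.4], who bounds the intermediate solutions in a gradual migration between two facility sets.

It remains to collect the factors and count the operations. The removal costs below are computed as in Whitaker's fast interchange [10]; see also [8].

**Theorem 3. [Metric $k$-Medians]** *Let $A$ be an $\alpha$-approximate solution of a metric $k$-median problem. One swap gives a $(2\alpha+1)$-approximation when a facility is forced to close, and an $(\alpha+2)$-approximation when a facility is forced to open. Both factors are 3 when $A$ is optimal.*

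*After one set-up of time $O(|S||F|)$ for $A$, each such swap can be found in time $O(|S|)$. The algorithm, set-up included, is therefore strongly amortized with respect to any solver whose time bound is $\Omega(|S||F|)$.*

*Proof.* Take $B$ optimal for the constrained problem. By (1), $W(A)\le\alpha W(B)$, and the factors follow from Propositions 1 and 2.

The set-up records the two nearest facilities of $A$ for each customer (just one if $k=1$). Say that the first one *serves* the customer. For each of the at most $|S|$ serving facilities, the set-up also records the replacement given by the closing rule. Finally, it records one facility outside $A$. All this takes $O(|S||F|)$ time.

Closing a serving facility is now a look-up. Any other facility of $A$ can be removed at no cost, so it is simply swapped with the recorded outside facility.

To open $x$, find each customer's nearest and second nearest facilities in $A+x$, which takes constant time per customer. Call their distances $d_1(s)\le d_2(s)$. Removing $y$ from $A+x$ raises the cost by the sum of $d_2(s)-d_1(s)$ over the customers whose nearest facility is $y$. One pass over $S$ accumulates these sums in an array, and another pass clears it after use. At most $|S|$ sums are nonzero, so a scan of $A$ that stops at the first zero finds a smallest one in $O(|S|)$ time.

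Handling all $|F|$ facilities thus takes $O(|S||F|)$ time in total. $\square$

The new cost and assignment are also available in $O(|S|)$ time, since each customer uses either the new facility or one of its recorded ones.

Theorem 3 implies Theorems 3 and 4 of [1]. Its factors hold a fortiori for the best swap, which is the move made there. When the stored information is taken as given, as it is in [1], the algorithm is amortized with respect to any solver that looks at every customer. The condition for strong amortization holds for any solver that reads all connection costs. It also holds in the case considered in [1], a local search charged for at least $|F|$ swaps.

## 6 Limits of Single-Swap Approximations

This section is not needed for the proofs above. It shows that one swap cannot guarantee a better closing factor for all $k$, and that some set-up is unavoidable.

**Lemma 2.** *For every $\alpha\ge1$ and $k\ge1$, there is a metric instance with an $\alpha$-approximate solution $A$ and a facility $x\in A$ such that every swap closing $x$ has ratio $2\alpha+1-2\alpha/k$.*

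*Proof.* Use the distances in a tree rooted at $x$. Attach customers $s_1,\dots,s_k$ to $x$ by edges of length $\alpha$, and attach a facility $b_i$ to each $s_i$ by an edge of length 1. Attach $k-1$ more facilities to $x$ by edges of length $\alpha+1$, and let $A$ consist of these and $x$.

The solution $\{b_1,\dots,b_k\}$ is optimal, avoids $x$, and costs $k$, while $W(A)=\alpha k$. A swap closing $x$ opens one $b_i$. Customer $s_i$ then pays 1 and every other customer pays $2\alpha+1$. $\square$

For the set-up, take $k=1$ and a star with the only customer at its center. Place $x$ and one unknown other facility at distance 1, and all remaining facilities at a common distance greater than $\beta$. A $\beta$-approximation that closes $x$ must find the unknown facility. Each cost look-up involves at most two facilities, so a deterministic algorithm needs $\Omega(|F|)$ look-ups in the worst case. The $O(|S|\log|F|)$ bound of [1] therefore relies on precomputed information too.

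## 7 Conclusion

The $k$-median theorem of [1] follows from two projections: the current solution onto $F-x$ for closing, and the constrained optimum onto $A+x$ for opening. This removes the longest part of the original proof and gives the best closing factor, independent of $k$, that one swap can achieve. We have not determined whether the opening factor $\alpha+2$ is also tight.
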